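\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bits}{\{0,1\}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\HLin}{\mathcal{H}^{\mathrm{Lin}}}

\title{Token Co-Occurrences Suffice for Universal Next-Token Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear next-token predictors, trained on Chain-of-Thought (CoT) data, can
learn every function that a Turing machine computes efficiently. This
theorem of Malach was proved by converting the machine into a circuit and
then invoking the efficient learnability of halfspaces. We give a short,
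self-contained proof that needs neither step. The computation is written as
a list of true-or-false claims, in which every false claim after the prompt
is contradicted by an earlier true one. Training only records which pairs of
claims have been seen true together. The proof keeps the binary dictionary,
the linear model, the arbitrary input distribution and the polynomial bounds
of the original theorem. It also gives a dataset of polynomial size from
which the function is learned exactly, on all inputs.
\end{abstract}

\section{Introduction}

Language models are trained to predict the next token, and they solve harder
problems when they write out intermediate steps. \citet{malach} showed that
this combination is powerful even when the model is linear. His main result
(Theorem~1.1 of that paper, made formal in its Corollary~3.9) is the
following.

\begin{theorem}[informal]
\label{thm:informal}
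Let $f$ be computable by a Turing machine in time $T(n)$. For every
distribution on inputs of length $n$, there is a dataset of strings of length
$\mathrm{poly}(T(n))$ on which a linear next-token predictor can be trained,
efficiently, to approximate $f$.
\end{theorem}

The original argument rests on three results that it cites: the simulation of
Turing machines by circuits, a generalization bound for halfspaces, and a
polynomial-time algorithm for fitting a halfspace. It gives each gate a token,
learns a halfspace for each token, adds up the errors, and transfers the
guarantee from training to generation.

In this work we prove the theorem from the definitions, without these three
results. Think of each position in a string as a claim about the input, with
token $1$ for true and token $0$ for false. Our predictor follows one rule:
\begin{quote}
\emph{Accept the next claim, unless some claim already accepted was never true
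together with it in the training data.}
\end{quote}
This rule is linear, with weights $0$ and $-1$. It rejects every claim that
contradicts an accepted one, since two such claims are never true together. It
accepts a true claim as soon as the relevant pairs have appeared in the data,
and there are only quadratically many pairs to see. So all we need is a list of
claims in which each false claim contradicts an earlier true one. The claims
``at time $i$, these three adjacent tape cells contain $a,b,c$'' form such a
list: a false claim is wrong about some cell, and a true claim about time
$i-1$ has already determined that cell.

\begin{remark}
We work in Malach's model, where each position has its own weights. We reprove
his universality theorem in full. We do not reprove his auxiliary results on
general hypothesis classes and threshold circuits, which our proof does not
need, or his results on parities.
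\end{remark}

\section{Related Work}

\paragraph{Learning with Intermediate Supervision}
\citet{rivest} showed that circuits can be learned when a teacher presents one
gate per lesson. \citet{wies} proved that recurrent networks learn
polynomial-time functions from sequences of gate values, using a convergence
theorem for overparameterized networks. The work closest to ours is that of
\citet{malach}, from which we take the model and the statement.

\paragraph{Shared Weights}
\citet{joshi} study the more demanding setting in which the same predictor is
used at every step; see \citet{hanneke} and \citet{doron} for its sample
complexity and mistake bounds. \citet{magen} prove universality in that setting
for a single linear threshold, applied to an encoding of the input. Their proof
also passes through circuits, linear programming and a generalization bound,
and it adds a construction based on Sidon sets. We make no claim about shared
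weights.

\paragraph{Related Theoretical Work}
Our ingredients are classical. Recording which pairs of units have been active
together is the storage rule of the associative memory of \citet{willshaw}. At
a single position, it is the elimination algorithm of \citet{valiant} for a
conjunction of negated variables. The sample bound is the counting argument of
\citet{blumer}, and the exact dataset is in the spirit of the teaching sets of
\citet{goldman}. Describing a computation by local windows is familiar from the
Cook--Levin theorem \citep[see][]{sipser}. Our predictor greedily builds a
clique, and \citet{cook} showed that computing the greedy clique is P-complete.
The contribution here is the observation that the indicators of the windows
can be learned by the co-occurrence rule as they stand. No circuit has to be
built, and no general halfspace has to be learned.

\section{Theory}

Section~\ref{sec:learn} defines a property of CoT data and shows that it makes
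the data learnable. Section~\ref{sec:approx} shows that every Turing machine
yields data with this property, which completes the proof of
Theorem~\ref{thm:informal}. Section~\ref{sec:length} comments on the length of
the CoT.

\subsection{Learnability Results}
\label{sec:learn}

The tokens are $0$ and $1$. Fix a prompt length $n\ge1$ and a total length
$L>n$, and write $z_{<t}=(z_1,\dots,z_{t-1})$. An Auto-Regressive (AR) function
$h$ maps strings to tokens. From a prompt $x\in\bits^n$ it \emph{generates} the
string $z\in\bits^L$ that begins with $x$ and has $z_t=h(z_{<t})$ for
$n<t\le L$. Its \emph{answer} on $x$ is the last token $z_L$.

\begin{definition}
A \emph{trace} is a map $s:\bits^n\to\bits^L$ such that $s(x)$ begins with $x$.
Positions $j<t$ \emph{conflict} if no input $y$ has $s_j(y)=s_t(y)=1$. The trace
is \emph{justified} if, whenever $t>n$ and $s_t(x)=0$, some position $j<t$ with
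$s_j(x)=1$ conflicts with $t$.
\end{definition}

For example, the truth values of the following claims form a justified trace
that ends with the XOR of two bits:
\[
x_1=1,\quad x_2=1,\quad x_1=0,\quad x_2=0,\quad x=00,\quad x=11,\quad
x_1\ne x_2 .
\]

\medskip\noindent\textbf{Linear Decoder}\medskip

For a string $z$, let $P(z)=\{(j,t): j<t,\ z_j=z_t=1\}$.

\begin{definition}
Given a dataset $D$ of strings of length $L$, the \emph{co-occurrence learner}
computes $G=\bigcup_{z\in D}P(z)$ and returns the AR function
\begin{equation}
\label{eq:h}
h_D(z_{<t})=\mathbf{1}\Big[\tfrac12+\sum_{j<t}w_{jt}z_j>0\Big],
\qquad
w_{jt}=\begin{cases}0&\text{if }(j,t)\in G,\\-1&\text{otherwise.}\end{cases}
\end{equation}
\end{definition}

The learner sees only the data, and it uses $O(L^2)$ operations per string. Its
output lies in Malach's class $\HLin$, where the next token is the argmax of
linear scores of the embedded prefix. Indeed, embed token $a$ as $(a,1)$, give
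the candidate $0$ the score zero, and give the candidate $1$ the score
$\frac12+\sum_{j<t}w_{jt}z_j$. Both scores are linear in the embedded prefix,
and they are never tied.

\begin{theorem}
\label{thm:learn}
Let $s$ be a justified trace of length $L$, and consider datasets of the form
$D=(s(x^1),\dots,s(x^m))$.
\begin{enumerate}
\item[(a)] If $P(s(x))\subseteq G$, then $h_D$ generates $s(x)$ from $x$.
\item[(b)] Let $\epsilon,\delta\in(0,1)$ and
$m\ge(L^2+\ln(1/\delta))/\epsilon$. If the $x^i$ are drawn independently from
any distribution $\cd$, then with probability at least $1-\delta$,
\[
\Pr_{x\sim\cd}\,[\,h_D\text{ generates }s(x)\text{ from }x\,]\ge1-\epsilon .
\]
\item[(c)] For some such dataset with $m\le L^2$, $h_D$ generates $s(x)$ from
every $x\in\bits^n$.
\end{enumerate}
\end{theorem}

Part (a) holds because conflicting pairs never enter $G$, and the other two
parts follow from it by counting. The proof is in Appendix~\ref{app:proofs}.

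\subsection{Approximation Results}
\label{sec:approx}

We use deterministic Turing machines with one two-way infinite tape. The input
is written in cells $1,\dots,n$, the other cells are blank, and the head starts
at cell $0$. A halted machine keeps its configuration. The machine
\emph{computes $f$ in time} $T=T(n)\ge n$ if cell $0$ holds the symbol $f(x)$
after $T$ steps. As usual, other conventions change $T$ only polynomially.
Constants in $O(\cdot)$ may depend on the machine.

\begin{theorem}
\label{thm:trace}
If a Turing machine computes $f:\bits^n\to\bits$ in time $T$, then there is a
justified trace $s$ of length $L=O(T^2)$ with $s_L(x)=f(x)$ for all $x$. The
string $s(x)$ can be computed from $x$ in time $\mathrm{poly}(T)$.
\end{theorem}

The trace has one token for each possible content of each three-cell window at
each time (see Appendix~\ref{app:proofs}). Applying parts (b) and (c) of
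Theorem~\ref{thm:learn} to this trace gives the formal version of
Theorem~\ref{thm:informal}.

\begin{corollary}
\label{cor:main}
Let a Turing machine compute $f:\bits^n\to\bits$ in time $T$. There is a trace
$s$ of length $L=O(T^2)$ with the following property. For every distribution
$\cd$ on $\bits^n$ and all $\epsilon,\delta\in(0,1)$, let $D$ consist of the
strings $s(x)$ for
\[
m=\big\lceil (L^2+\ln(1/\delta))/\epsilon\big\rceil
\]
independent inputs $x\sim\cd$. The co-occurrence learner returns $h_D\in\HLin$
after $O(mL^2)$ operations, and with probability at least $1-\delta$,
\[
\Pr_{x\sim\cd}\,[\,\text{the answer of $h_D$ on $x$ is not }f(x)\,]\le\epsilon .
\]
Moreover, there is a dataset of at most $L^2$ strings $s(x)$ for which the
answer of $h_D$ is correct on every input.
\end{corollary}

\begin{remark}
The learner performs ordinary empirical risk minimization. By
Theorem~\ref{thm:learn}(a), it returns a linear predictor with no next-token
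errors on the training set. The data is also not tied to this learner. By
part~(c), one member of $\HLin$ generates all the strings $s(x)$, so the data is
realizable in Malach's sense and his halfspace learners apply to it as well.
\end{remark}

\subsection{Length Complexity}
\label{sec:length}

Malach calls the number of generated tokens the \emph{length complexity}. His
theorem asks that it be polynomial in $T$, and our trace has length $O(T^2)$.

When a small circuit for $f$ is available, the same learner can use it. Suppose
that the circuit consists of $S$ NOR gates. List the input and then the gate
values, in a topological order that ends with the output. A NOR gate is $0$ only
if one of its inputs is $1$, and that input conflicts with the gate. So this
trace is justified, and Theorem~\ref{thm:learn} applies with length complexity
$S$. Every two-input gate can be replaced by a constant number of NOR gates.
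Hence any length bound obtained from circuits of fan-in two also holds for the
co-occurrence learner, up to a constant factor. Corollary~\ref{cor:main} does
not depend on this observation.

\section{Discussion}

Universality asks very little of a next-token predictor. Two weight values, a
fixed bias and one pass over the data are enough, provided that the CoT supplies
an earlier reason for each of its zeros. The burden falls on whoever writes the
data. The random dataset in Corollary~\ref{cor:main} is easy to write, given the
machine and samples from $\cd$. For the exact dataset we prove only existence.
It would be interesting to know for which functions a justified trace must be
much longer than the shortest CoT available to a general linear predictor.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
(a) Let $z=s(x)$. We check that $h_D(z_{<t})=z_t$ for every $t>n$. If $z_t=1$,
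then every $j<t$ with $z_j=1$ has $(j,t)\in P(z)\subseteq G$, so the sum in
\eqref{eq:h} is $0$ and the prediction is $1$. If $z_t=0$, then some $j<t$ with
$z_j=1$ conflicts with $t$. No training string has ones in both positions, so
$w_{jt}=-1$. The sum is then at most $-1$ and the prediction is $0$.

(b) Call a set $B$ of pairs \emph{bad} if
$\Pr_{x\sim\cd}[P(s(x))\subseteq B]<1-\epsilon$. The event $G=B$ requires
$P(s(x^i))\subseteq B$ for all $i$, so for a fixed bad $B$ it has probability at
most $(1-\epsilon)^m$. There are at most $2^{L^2}$ sets of pairs, so $G$ is bad
with probability at most $2^{L^2}e^{-\epsilon m}\le\delta$. When $G$ is not bad,
(a) gives the claim.

(c) For each pair of positions that do not conflict, put in $D$ one string
$s(y)$ with ones in both. Then $P(s(x))\subseteq G$ for every $x$, and (a)
applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
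Let $c_{i,p}$ be the content of cell $p$ after $i$ steps: its tape symbol,
together with the state of the machine if the head is there. It is a function of
the input, with values in a fixed finite set $\Gamma$. The head moves by at most
one cell per step, so the \emph{window}
$u_{i,p}=(c_{i,p-1},c_{i,p},c_{i,p+1})$ determines $c_{i+1,p}$.

Let $s(x)$ list the truth values of the following claims, in this order:
\begin{enumerate}
\item ``$x_p=1$'', for $p=1,\dots,n$;
\item ``$x_p=0$'', for $p=1,\dots,n$;
\item ``$u_{i,p}=\gamma$'', for $0\le i<T$, $|p|\le T$ and $\gamma\in\Gamma^3$,
in order of increasing $i$;
\item ``the symbol in $c_{T,0}$ is $1$''.
\end{enumerate}
This string begins with $x$, ends with $f(x)$, and has length
$L=2n+T(2T+1)|\Gamma|^3+1=O(T^2)$. It can be written down by running the machine.

Suppose that a claim outside the first group is false for $x$. Then it is wrong
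about a single cell $c_{i,p}$, so it is false for every input that gives
$c_{i,p}$ the same value as $x$ does. It therefore conflicts with any earlier
claim that is true for $x$ and determines $c_{i,p}$. Such a claim always exists:
\begin{itemize}
\item If $i\ge1$ and $|p|\le T$, take the true claim about $u_{i-1,p}$.
\item If $i=0$ and $1\le p\le n$, take the true one of ``$x_p=1$'' and
``$x_p=0$''. (If the false claim is itself ``$x_p=0$'', the true one is in the
first group, so it is still earlier.)
\item Otherwise $p$ is not an input cell, and either $i=0$ or the cell is beyond
the reach of the head. Then $c_{i,p}$ is the same for all inputs, and any
earlier true claim will do. The false claim comes after the second group, so we
may take the true claim about $x_1$.
\end{itemize}
Hence $s$ is justified.
\end{proof}

\end{document}
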